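\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\btheta}{\bs{\theta}}
\newcommand{\bgamma}{\bs{\gamma}}
\newcommand{\blambda}{\bs{\lambda}}
\newcommand{\bdelta}{\bs{\delta}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\subhead}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\rf}{\par\noindent\hangindent\parindent}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The least favourable direction and the minimum large sample coverage probability of confidence intervals after a preliminary hypothesis test}

\noindent Running headline: Minimum coverage after a preliminary test

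\bigskip

\noindent\textbf{ABSTRACT. \ We locate the minimum of the large sample coverage probability of a confidence interval that is constructed after a Wald test on a vector parameter in a general regression model. The best available formula for this probability, due to Kabaila \& Kuveke, involves a double or triple integral, which must be minimized numerically over two parameters. We give a formula with a single integral and prove that every local minimum lies on one explicitly known line, whatever the dimension of the tested vector. The minimum coverage is therefore the minimum of a single integral over a single scalar. We also prove that the large sample coverage is strictly below nominal at every local alternative, unless the estimators of the parameter of interest and of the tested vector are asymptotically uncorrelated. Finally, we show that the minimum coverage is a strictly decreasing function of the multiple correlation between these estimators, and we find its exact range.}

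\bigskip

\noindent\textit{Key words:} confidence interval, large sample coverage probability, least favourable direction, minimum coverage probability, model selection, preliminary test

\head{1. Introduction}
A regression model is often simplified when a test fails to reject the hypothesis that $q$ of its parameters take specified values. A confidence interval is then computed from whichever model survives, with no allowance for the test. Such an interval can have very poor coverage; Kabaila (2009) reviews the evidence. Kabaila \& Leeb (2006) and Kabaila \& Giri (2009) give upper bounds on the minimum coverage for wide classes of selection procedures. To find the minimum itself, one needs the coverage function and some knowledge of where it is smallest.

For general regression models, Hjort \& Claeskens (2003) give an expression for the large sample coverage probability, and reduce it to one-dimensional integrals when $q=1$. Kabaila \& Kuveke (2017, Theorem 1) reduce it to a double integral for $q=2$ and a triple integral for $q>2$. They build on the work of Kabaila \& Farchione (2012) on the preliminary $F$ test in linear regression. In both of these papers the coverage depends on the length of the standardized departure from the null hypothesis and on a cosine $\psi$ that describes its direction, and the minimum over these two parameters is found numerically. Kabaila \& Farchione also observe, in a numerical example, that this minimum decreases as a certain multiple correlation increases. Leeb et al.\ (2015) and Kabaila \& Mainzer (2017) give further formulas and numerical results for $q=1$. We know of no earlier result that identifies the least favourable direction for $q\ge2$.

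Our main result (Theorem 1) improves Theorem 1 of Kabaila \& Kuveke (2017), under the same assumptions, in three ways. It replaces the double and triple integrals by a single integral. It shows that the coverage is strictly below nominal at every local alternative, apart from the uncorrelated case. Most importantly, it shows that the minimum can occur only on the line $\psi=\pm1$, so that this parameter disappears from the minimization. All of this holds for every $q$, every nominal coverage and every test size. We then prove, in the large sample setting, the monotonicity that Kabaila \& Farchione observed, and we deduce a sharp lower bound on the coverage (Theorem 2).

In Section 4 we show how to compute the minimum with a guaranteed error, and we relate it to the finite sample coverage probability. The proofs are in the appendix.

\head{2. An initial expression for the large sample coverage probability}
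We work in the setting of Kabaila \& Kuveke (2017). The responses $y_1,\dots,y_n$ are independent, with densities $f(y\,|\,\bs{x}_i,\btheta,\bgamma)$, where $\btheta\in\mathbb{R}^p$ and $\bgamma\in\mathbb{R}^q$. Interest lies in $\varphi=\bs{a}^T\btheta$ for a given $\bs{a}\ne\bs{0}$, and the restricted model has $\bgamma=\widetilde{\bgamma}$. Fix $\alpha,\widetilde{\alpha}\in(0,1)$. Write $\phi$ and $\Phi$ for the $N(0,1)$ pdf and cdf, $z=\Phi^{-1}(1-\alpha/2)$, and $c$ for the $1-\widetilde{\alpha}$ quantile of the $\chi^2_q$ distribution. In each model the Wald interval for $\varphi$ is the maximum likelihood estimate plus or minus $z$ estimated standard errors. The post-model-selection interval $K$ is the Wald interval from the restricted model if the Wald statistic for $\bgamma=\widetilde{\bgamma}$ is at most $c$, and the Wald interval from the full model otherwise.

Let $I(\btheta,\bgamma)$ be the information matrix. Assume that $n^{-1}I(\btheta,\bgamma)$ has a finite nonsingular limit and that the regularity conditions for Lemmas 3.1--3.3 and Theorem 4.1 of Hjort \& Claeskens (2003) hold. Let $\Sigma$ be the inverse of this limit at $(\btheta,\widetilde{\bgamma})$, with blocks $\Sigma_{\theta\theta}$, $\Sigma_{\gamma\theta}$ and $\Sigma_{\gamma\gamma}$. For the local alternative $\bgamma=\widetilde{\bgamma}+n^{-1/2}\bdelta$, put
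\[
\bs{b}=\frac{\Sigma_{\gamma\gamma}^{-1/2}\,\Sigma_{\gamma\theta}\,\bs{a}}{(\bs{a}^T\Sigma_{\theta\theta}\,\bs{a})^{1/2}}
\qquad\text{and}\qquad
\blambda=\Sigma_{\gamma\gamma}^{-1/2}\,\bdelta .
\]
Then $\rho=\|\bs{b}\|$ is the asymptotic multiple correlation between the full model estimators of $\varphi$ and $\bgamma$, and $\rho<1$ because $\Sigma$ is positive definite. Let $s=(1-\rho^2)^{1/2}$,
\[
\begin{bmatrix}V\\ \bs{H}\end{bmatrix}\sim
N\left(\begin{bmatrix}0\\ \blambda\end{bmatrix},
\begin{bmatrix}1&\bs{b}^T\\ \bs{b}&\bs{I}_q\end{bmatrix}\right)
\qquad\text{and}\qquad
V_r\sim N(-\bs{b}^T\blambda/s,\,1).
\]
We start from the following result of Hjort \& Claeskens (2003), in the form given in Section 2 of Kabaila \& Kuveke (2017). For fixed $\btheta$ and $\bdelta$, the probability $P(\varphi\in K)$ converges as $n\to\infty$ to
\begin{equation}\label{eq:initial}
P(|V_r|\le z)\,P(\|\bs{H}\|^2\le c)+P(|V|\le z,\ \|\bs{H}\|^2>c).
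\end{equation}
This equals $1-\alpha$ when $\rho=0$, so from now on we take $0<\rho<1$.

\head{3. The main result}
Let $\kappa=\rho/s$ and
\[
\mu=\bs{b}^T\blambda/\rho,\qquad \nu=\|\blambda\|^2-\mu^2 .
\]
In the notation of Kabaila \& Kuveke, $\mu=\psi\|\blambda\|$ and $\nu=(1-\psi^2)\|\blambda\|^2$. Thus $\nu=0$ if and only if $\blambda$ is a multiple of $\bs{b}$. Let $\Delta(u,v)=\Phi(u+v)-\Phi(u-v)$ and let $\ind(\cdot)$ be the indicator function. Write $F_j(\,\cdot\,;\nu)$ for the $\chi^2$ cdf with $j$ degrees of freedom and noncentrality $\nu$. When $q=1$ we have $\nu=0$, and we set $F_0(x;0)=\ind(x\ge0)$.

The proof of Theorem 1 has three components.
\begin{enumerate}
\item We condition on the component of $\bs{H}$ along $\bs{b}$. This elementary step replaces the use of spherical coordinates and gives the single integral.
\item The two Wald intervals cover $\varphi$ on two strips of equal width in a plane. The reflection that exchanges these strips turns the coverage deficit into the integral of a nonnegative function.
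\item We prove an inequality between the derivatives of the coverage with respect to $\mu$ and $\nu$. It combines the device used to prove the Neyman--Pearson lemma with a comparison of two random signs, which is a simple case of the correlation inequalities of Griffiths (1967).
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that $q\ge1$ and $0<\rho<1$.
\begin{enumerate}
\item[(a)] The large sample coverage probability \eqref{eq:initial} is equal to
\begin{equation}\label{eq:single}
C(\rho,\mu,\nu)=1-\alpha-\int_{-\sqrt c}^{\sqrt c}
\big\{\Delta\big(\kappa(x-\mu),z/s\big)-\Delta(\kappa\mu,z)\big\}\,
F_{q-1}(c-x^2;\nu)\,\phi(x-\mu)\,dx ,
\end{equation}
which is an even function of $\mu$.
\item[(b)] For every $\blambda\in\mathbb{R}^q$, we have $C(\rho,\mu,\nu)<1-\alpha$.
\item[(c)] Let $h(t)=t^2/s^2-2\log\cosh(\kappa zt)$. If $\nu>0$ and $\mu^\dagger$ is the smallest $t>|\mu|$ such that $h(t)=h(\mu)+\nu$, then
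\[
C(\rho,\mu^\dagger,0)<C(\rho,\mu,\nu).
\]
Every local minimizer $\blambda$ of \eqref{eq:initial} is a multiple of $\bs{b}$; equivalently, $\bdelta$ is a multiple of $\Sigma_{\gamma\theta}\,\bs{a}$. The minimum of \eqref{eq:initial} over $\blambda\in\mathbb{R}^q$ is attained and is equal to
\begin{equation}\label{eq:min}
M_q(\rho)=\min_{\mu\ge0}\,C(\rho,\mu,0).
\end{equation}
\end{enumerate}
\end{theorem}

The integral in \eqref{eq:single} is over a fixed bounded interval, and no distinction is needed between $q=2$, $q=3$ and $q>3$. The integrand contains a noncentral $\chi^2$ cdf, but only the central one appears in \eqref{eq:min}. For $q=2$ only $\phi$ and $\Phi$ are needed, since $F_1(x;\nu)=\Delta(\sqrt{\nu},\sqrt{x})$ for $x\ge0$.

At $\blambda=\bs{0}$, the weak form of (b) follows from the inequality of \v{S}id\'ak (1967). Part (b) shows that no departure from the restricted model can make up this loss.

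The least favourable direction $\Sigma_{\gamma\theta}\,\bs{a}$ in (c) is the asymptotic covariance between the full model estimators of $\bgamma$ and $\varphi$. For given $\|\blambda\|$ it maximizes the bias of the restricted estimator, so one might expect (c) to follow by rotating $\blambda$ towards $\bs{b}$. However, such a rotation can increase the coverage. To see this, note that the probability of accepting the restricted model does not depend on $\psi$, and let $\|\blambda\|\to\infty$. For $\psi=1$, the term in braces in \eqref{eq:single} tends to zero uniformly on $[-\sqrt c,\sqrt c\,]$. For $\psi=0$, the distribution of $\bs{H}$ given acceptance concentrates at $\sqrt c\,\blambda/\|\blambda\|$, which is orthogonal to $\bs{b}$. The conditional mean of the term in braces then tends to $\Delta(0,z/s)-\Delta(0,z)>0$. Hence $\psi=0$ gives lower coverage than $\psi=1$ when $\|\blambda\|$ is large. The proof of (c) moves instead along the curves on which $\nu+h(\mu)$ is constant.

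The next theorem describes the minimum coverage \eqref{eq:min}. Part (a) is proved by differentiating with respect to the correlation, in the spirit of Plackett (1954).

\begin{theorem}\label{thm:mono}
Suppose that $\alpha$ and $\widetilde{\alpha}$ are given.
\begin{enumerate}
\item[(a)] For each $q\ge1$, the function $M_q$ is continuous and strictly decreasing on $(0,1)$.
\item[(b)] $M_q(\rho)$ tends to $1-\alpha$ as $\rho\downarrow0$, and to
\[
\underline{M}_q=\int_{-z}^{z}\big\{1-F_{q-1}(c-x^2;0)\big\}\,\phi(x)\,dx
\]
as $\rho\uparrow1$. Thus \eqref{eq:initial} lies strictly between $\underline{M}_q$ and $1-\alpha$ for all $\rho\in(0,1)$ and all $\blambda$, and neither bound can be improved.
\item[(c)] For each fixed $\rho\in(0,1)$, we have $M_q(\rho)\to(1-\alpha)\,\widetilde{\alpha}$ as $q\to\infty$.
\end{enumerate}
\end{theorem}

For $\alpha=\widetilde{\alpha}=0.05$ the limit in (c) is $0.0475$, however small the correlation.

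In practice $\rho$ depends on $\btheta$ and must be estimated. In their case control example, Kabaila \& Kuveke (2017) allow for this by minimizing the coverage over two parameters for each of 1000 parametric bootstrap resamples. By Theorem 2(a), their percentile interval is the image under $M_q$ of the percentile interval for $\rho$. It can therefore be found from two minimizations, each over one scalar.

\head{4. The computation of the minimum and a comparison with the finite sample coverage probability}
A local search need not find a global minimum. The following result gives a finite computation with a guaranteed error.

\begin{corollary}\label{cor:grid}
Let $0<\epsilon<1/2$, and let $N$ be the smallest integer such that $4s\sqrt{\epsilon}\,N\ge\sqrt c+\Phi^{-1}(1-\epsilon)$. Then
\[
0\le\min_{j=0,\dots,N}C\big(\rho,\,4s\sqrt{\epsilon}\,j,\,0\big)-M_q(\rho)\le\epsilon .
\]
\end{corollary}

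Now fix $\btheta$, and let $C_n(\bdelta)$ be the finite sample coverage probability of $K$ at $\bgamma=\widetilde{\bgamma}+n^{-1/2}\bdelta$. This is usually found by simulation, which is slow. The next result shows that, for large $n$, a search among local alternatives can be confined to a line.

\begin{corollary}\label{cor:finite}
Suppose also that the following hold for $\bgamma$ in a neighbourhood of $\widetilde{\bgamma}$. Probabilities may be differentiated with respect to $\bgamma$ under the integral sign, and the score vector $\bs{S}_n$ for $\bgamma$ has $n^{-1}E\|\bs{S}_n\|^2$ bounded uniformly in $n$ and $\bgamma$. Then $C_n$ converges to \eqref{eq:single} uniformly on every cube $[-d,d]^q$. For every sufficiently large $d$,
\[
\min_{\bdelta\in[-d,d]^q}C_n(\bdelta)\to M_q(\rho)\qquad\text{as }n\to\infty,
\]
and every limit point of a sequence of minimizers is a multiple of $\Sigma_{\gamma\theta}\,\bs{a}$.
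\end{corollary}

\head{5. Conclusion}
After a preliminary Wald test on a $q$-vector, the large sample coverage probability of the usual confidence interval is given by a single integral. It is below nominal at every local alternative when $\rho>0$, and it is smallest when the departure from the restricted model is proportional to $\Sigma_{\gamma\theta}\,\bs{a}$. For given $q$, $\alpha$ and $\widetilde{\alpha}$, the minimum is a strictly decreasing function of $\rho$. An upper confidence limit for $\rho$ therefore gives a lower confidence limit for the minimum coverage.

We have not proved that the minimizer in \eqref{eq:min} is unique, and none of our results requires this. Nor do our proofs cover the exact $F$ test problem of Kabaila \& Farchione (2012), in which the two intervals use different variance estimates and different quantiles.

\bigskip

\noindent\textbf{References}

\medskip

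\rf Griffiths, R. B. (1967). Correlations in Ising ferromagnets. II. External magnetic fields. \textit{J. Math. Phys.} \textbf{8}, 484--489.

\rf Hjort, N. L. \& Claeskens, G. (2003). Frequentist model average estimators. \textit{J. Amer. Statist. Assoc.} \textbf{98}, 879--899.

\rf Kabaila, P. (2009). The coverage properties of confidence regions after model selection. \textit{Int. Statist. Review} \textbf{77}, 405--414.

\rf Kabaila, P. \& Farchione, D. (2012). The minimum coverage probability of confidence intervals in regression after a preliminary F test. \textit{J. Stat. Plan. Inf.} \textbf{142}, 956--964.

\rf Kabaila, P. \& Giri, K. (2009). Upper bounds on the minimum coverage probability of confidence intervals in regression after model selection. \textit{Aust. N. Z. J. Stat.} \textbf{51}, 271--287.

\rf Kabaila, P. \& Kuveke, R. E. H. (2017). The large sample coverage probability of confidence intervals in general regression models after a preliminary hypothesis test. arXiv:1709.08293.

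\rf Kabaila, P. \& Leeb, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. \textit{J. Amer. Statist. Assoc.} \textbf{101}, 619--629.

\rf Kabaila, P. \& Mainzer, R. (2017). Two sources of poor coverage of confidence intervals after model selection. arXiv:1711.01739.

\rf Leeb, H., P\"otscher, B. M. \& Ewald, K. (2015). On various confidence intervals post-model-selection. \textit{Stat. Sci.} \textbf{30}, 216--227.

\rf Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \textit{Biometrika} \textbf{41}, 351--360.

\rf \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \textit{J. Amer. Statist. Assoc.} \textbf{62}, 626--633.

\head{Appendix}
Throughout the appendix,
\[
\xi=\kappa\mu,\qquad m=\mu/s,\qquad \zeta=z/s,\qquad
\eta=\phi(z-\xi)-\phi(z+\xi)=-\frac{\partial}{\partial\xi}\Delta(\xi,z).
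\]
Note that $\eta$ has the same sign as $\mu$.

\subhead{Proof of Theorem 1(a)}
Let
\[
X=\bs{b}^T\bs{H}/\rho,\qquad Q=\|\bs{H}\|^2-X^2,\qquad Y=(\rho X-V)/s .
\]
Then $X\sim N(\mu,1)$, while $Q$ is the squared length of the component of $\bs{H}$ orthogonal to $\bs{b}$. So $Q$ is independent of $X$ and has cdf $F_{q-1}(\,\cdot\,;\nu)$. Also, $Y\sim N(\xi,1)$ and $\operatorname{cov}(\bs{H},Y)=(\bs{b}-\bs{b})/s=\bs{0}$. Therefore $X$, $Y$ and $Q$ are independent, $V=\rho X-sY$, and $-Y$ has the distribution of $V_r$. Hence \eqref{eq:initial} is equal to
\begin{equation}\label{eq:XYQ}
P(|Y|\le z,\ X^2+Q\le c)+P(|V|\le z,\ X^2+Q>c).
\end{equation}
Since $P(|V|\le z)=1-\alpha$, this is $1-\alpha-D$, where
\[
D=E\{\Gamma\,w(X)\},\qquad
\Gamma=\ind(|V|\le z)-\ind(|Y|\le z),\qquad
w(x)=F_{q-1}(c-x^2;\nu).
\]
The event $|V|\le z$ is the event $|Y-\kappa X|\le\zeta$, so that
\begin{equation}\label{eq:cond}
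E(\Gamma\,|\,X=x)=\Delta\big(\kappa(x-\mu),\zeta\big)-\Delta(\xi,z).
\end{equation}
This gives \eqref{eq:single}. The product $\Gamma\,w(X)$ is unchanged when $(X,Y)$ is replaced by $(-X,-Y)$, so $D$ is even in $\mu$. \hfill$\square$

\subhead{Proof of Theorem 1(b)}
The function $w$ is even, nonincreasing in $|x|$, positive for $|x|<\sqrt c$ and zero for $|x|>\sqrt c$. The map
\[
(x,y)\mapsto(t,v)=(sx+\rho y,\ \rho x-sy)
\]
is orthogonal and is its own inverse. As $(\mu,\xi)=m(s,\rho)$, the pdf of $(X,Y)$ is $\phi(x)\phi(y)\exp(mt-m^2/2)$. Because $\Gamma\,w(x)$ is even in $(x,y)$, we may replace $\exp(mt)$ by $\cosh(mt)$ when computing $D$.

Now $\Gamma=1$ on $S=\{(x,y):|v|\le z<|y|\}$, $\Gamma=-1$ on the image of $S$ under this map, and $\Gamma=0$ elsewhere. Changing variables in the integral over the image gives
\[
D=e^{-m^2/2}\iint_S\big\{w(x)\cosh(mt)-w(t)\cosh(mx)\big\}\,\phi(x)\phi(y)\,dx\,dy .
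\]
On $S$ we have $t^2-x^2=y^2-v^2>0$. Thus $w(x)\ge w(t)$ and $\cosh(mt)\ge\cosh(mx)$, and the integrand is nonnegative.

Choose $y$ with $\max(z,\kappa\sqrt c-\zeta)<y<\kappa\sqrt c+\zeta$, which is possible since $\zeta>z$. Then $(\sqrt c,y)$ is an interior point of $S$ at which $|t|>\sqrt c$. Hence $S$ contains a nonempty open set on which $|x|<\sqrt c<|t|$. The integrand is positive there, so $D>0$. \hfill$\square$

\medskip

Since $\Gamma\le1$ and $w(x)\le\ind(|x|\le\sqrt c)$, we also have
\begin{equation}\label{eq:tail}
0<D\le\Phi(\sqrt c-|\mu|).
\end{equation}

\subhead{Proof of Theorem 1(c)}
By continuity and \eqref{eq:tail}, the minimum in \eqref{eq:min} is attained. There is nothing more to prove for $q=1$, so let $q\ge2$. By evenness we may take $\mu\ge0$.

\smallskip
\noindent\textit{Step 1: a correlation inequality.}
Let $g(y)=y\tanh(\xi y)$, which is even and nondecreasing in $|y|$. We claim that, for every bounded, even, nonnegative function $u$,
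\begin{equation}\label{eq:corr}
E\{\Gamma\,Y\,u(X)\}\ \ge\ g(z)\,E\{\Gamma\,u(X)\}.
\end{equation}
If $\Gamma=1$ then $|Y|>z$, and if $\Gamma=-1$ then $|Y|\le z$. Hence $\Gamma\,\{g(Y)-g(z)\}\ge0$. It is therefore enough to show that $\Gamma\,\{Y-g(Y)\}$ has nonnegative conditional mean given $|X|=x>0$ and $|Y|=y>0$.

Under this conditioning, the signs $\varepsilon_1$ of $X$ and $\varepsilon_2$ of $Y$ have joint probabilities proportional to $\exp(\mu x\varepsilon_1+\xi y\varepsilon_2)$. So $Y$ has conditional mean $g(y)$, and its mean given in addition that $\varepsilon_1=\varepsilon_2$ is $y\tanh(\mu x+\xi y)$. Moreover, $|V|$ equals $|\rho x-sy|$ if $\varepsilon_1=\varepsilon_2$, and equals the larger value $\rho x+sy$ otherwise. Thus $\Gamma=\Gamma_0+\Gamma_1\,\ind(\varepsilon_1=\varepsilon_2)$, where $\Gamma_0$ and $\Gamma_1\in\{0,1\}$ depend only on $(x,y)$. The required conditional mean is
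\[
\Gamma_1\,P\big(\varepsilon_1=\varepsilon_2\,\big|\,|X|=x,|Y|=y\big)\;y\,\{\tanh(\mu x+\xi y)-\tanh(\xi y)\}\ \ge\ 0 .
\]
This proves \eqref{eq:corr}.

\smallskip
\noindent\textit{Step 2: the derivatives of $D$.}
Let $f_j(\,\cdot\,;\nu)$ be the pdf corresponding to $F_j(\,\cdot\,;\nu)$. For $j\ge1$ we have the standard identities
\[
F_j=F_{j+2}+2f_{j+2}\qquad\text{and}\qquad
\partial F_j/\partial\nu=(F_{j+2}-F_j)/2=-f_{j+2}.
\]
The first holds for $\nu=0$ by integration by parts, and both then follow from the Poisson mixture representation of the noncentral $\chi^2$ distribution. Put
\[
w_1(x)=F_{q+1}(c-x^2;\nu),\qquad w_2(x)=f_{q+1}(c-x^2;\nu).
\]
As $q+1\ge3$, the function $w_2$ is bounded and continuous on $\mathbb{R}$. We have $w=w_1+2w_2$, $w_1'(x)=-2x\,w_2(x)$ and $\partial w/\partial\nu=-w_2$. By \eqref{eq:single}, $D$ is continuously differentiable in $(\mu,\nu)$, and
\begin{equation}\label{eq:dnu}
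\partial D/\partial\nu=-E\{\Gamma\,w_2(X)\}.
\end{equation}
We differentiate the two parts of $D=E\{\Gamma\,w_1(X)\}+2E\{\Gamma\,w_2(X)\}$ with respect to $\mu$ in different ways. By \eqref{eq:cond},
\[
E\{\Gamma\,w_1(X)\}=\int\{\Delta(\kappa x,\zeta)-\Delta(\kappa\mu,z)\}\,w_1(x+\mu)\,\phi(x)\,dx,
\]
and so
\[
\frac{\partial}{\partial\mu}E\{\Gamma\,w_1(X)\}=\kappa\eta\,E\{w_1(X)\}-2E\{\Gamma\,X\,w_2(X)\}.
\]
For the second part we differentiate the pdf $\phi(x-\mu)\phi(y-\kappa\mu)$ of $(X,Y)$. Since $1+\kappa^2=1/s^2$,
\[
\frac{\partial}{\partial\mu}E\{\Gamma\,w_2(X)\}=E\{\Gamma\,(X+\kappa Y-\mu/s^2)\,w_2(X)\}.
\]
When the parts are combined, the terms in $\Gamma X w_2(X)$ cancel. As $E\{w_1(X)\}=F_{q+2}(c;\mu^2+\nu)$, we obtain
\begin{equation}\label{eq:dmu}
\partial D/\partial\mu=\kappa\eta\,F_{q+2}(c;\mu^2+\nu)+2E\{\Gamma\,(\kappa Y-\mu/s^2)\,w_2(X)\}.
\end{equation}

\smallskip
\noindent\textit{Step 3: a curve along which the coverage decreases.}
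Note that $h'(\mu)=2\mu/s^2-2\kappa g(z)$. By \eqref{eq:corr} with $u=w_2$, the last term in \eqref{eq:dmu} is at least $-h'(\mu)E\{\Gamma\,w_2(X)\}$. Together with \eqref{eq:dnu}, this shows that
\begin{equation}\label{eq:key}
\frac{\partial D}{\partial\mu}-h'(\mu)\,\frac{\partial D}{\partial\nu}\ \ge\ \kappa\eta\,F_{q+2}(c;\mu^2+\nu)\ >\ 0
\qquad\text{for all }\mu>0,\ \nu\ge0.
\end{equation}

Fix $\mu\ge0$ and $\nu>0$, and let $\nu(t)=\nu+h(\mu)-h(t)$. Since $h$ is continuous and $h(t)\to\infty$ as $t\to\infty$, the number $\mu^\dagger$ exists, $\nu(t)>0$ on $[\mu,\mu^\dagger)$ and $\nu(\mu^\dagger)=0$. By \eqref{eq:key} and the chain rule, $C(\rho,t,\nu(t))$ is strictly decreasing on $[\mu,\mu^\dagger]$. This proves the inequality in (c), and hence that \eqref{eq:min} is the minimum over all $\blambda$.

Finally, write $\blambda=\mu\,\bs{b}/\rho+\sqrt{\nu}\,\bs{e}$, where $\bs{e}$ is a unit vector orthogonal to $\bs{b}$. The coverage strictly decreases along the continuous path $t\mapsto t\,\bs{b}/\rho+\sqrt{\nu(t)}\,\bs{e}$, which starts at $\blambda$. So no $\blambda$ with $\nu>0$ is a local minimizer. \hfill$\square$

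\subhead{Proof of Theorem 2(a)}
By Theorem 1(c), we may set $\nu=0$ throughout the proof of Theorem 2. The integral in \eqref{eq:single} defines $D$ as a continuous function of $(\rho,\mu)\in[0,1)\times\mathbb{R}$ that vanishes at $\rho=0$. By \eqref{eq:tail}, $\max_{|\mu|\le j}D$ converges to $\max_\mu D$ uniformly in $\rho$ as $j\to\infty$. Hence $M_q$ is continuous and tends to $1-\alpha$ as $\rho\downarrow0$.

\smallskip
\noindent\textit{Step 1: a derivative identity.}
Write $\rho=\sin\omega$ and $s=\cos\omega$, and take $\omega\in(0,\pi/2)$ and $m$ as the parameters, so that $\mu=sm$ and $\xi=\rho m$. The variables $T=sX+\rho Y$ and $V$ are independent, $T-m$ and $V$ are $N(0,1)$, and
\begin{equation}\label{eq:TV}
X=sT+\rho V,\qquad Y=\rho T-sV.
\end{equation}
With $T-m$ and $V$ held fixed, $\partial X/\partial m=s$ and $\partial X/\partial\omega=-Y$. Let $U=\ind(|V|\le z)$. For a bounded measurable function $u$ with compact support, let
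\[
D_u=E\{\Gamma\,u(X)\}=E\{U\,u(X)\}-\Delta(\xi,z)\,E\{u(X)\}.
\]
If $u$ is continuously differentiable then, using the independence of $X$ and $Y$,
\begin{align*}
\partial D_u/\partial m&=s\,E\{U\,u'(X)\}+\rho\eta\,E\{u(X)\}-s\,\Delta(\xi,z)\,E\{u'(X)\},\\
\partial D_u/\partial\omega&=-E\{U\,Y\,u'(X)\}+\mu\eta\,E\{u(X)\}+\xi\,\Delta(\xi,z)\,E\{u'(X)\}.
\end{align*}
Define
\[
k=E\big(Y\,\big|\,|Y|\le z\big)=\xi-\frac{\eta}{\Delta(\xi,z)}
\]
and
\[
L(x)=E\{U\,(Y-k)\,|\,X=x\}=\int_{\kappa x-\zeta}^{\kappa x+\zeta}(y-k)\,\phi(y-\xi)\,dy .
\]
Integration by parts gives $E\{u'(X)\}=E\{(X-\mu)u(X)\}$ and $-E\{L(X)u'(X)\}=\int\{L(x)\phi(x-\mu)\}'\,u(x)\,dx$. Therefore
\[
\frac{\partial D_u}{\partial\omega}+\frac{k}{s}\,\frac{\partial D_u}{\partial m}
=\int\{L(x)\phi(x-\mu)\}'\,u(x)\,dx+\eta\,E\{(X+\kappa k)\,u(X)\}.
\]
By \eqref{eq:cond}, each side is the integral of $u$ against a continuous function of $x$ that does not depend on $u$. These two functions must coincide, so the identity holds for all bounded measurable $u$ with compact support. Take $u=w$. With $R=\{\max(c-Q,0)\}^{1/2}$ we have $w(x)=P(R\ge|x|)$ for $x\ne0$, and Fubini's theorem gives
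\begin{equation}\label{eq:domega}
\frac{\partial D}{\partial\omega}+\frac{k}{s}\,\frac{\partial D}{\partial m}
=E\big\{L(R)\phi(R-\mu)-L(-R)\phi(R+\mu)\big\}+\eta\,E\{(X+\kappa k)\,w(X)\}.
\end{equation}

\smallskip
\noindent\textit{Step 2: the right-hand side of \eqref{eq:domega} is positive for $m\ge0$.}
Recall that the conditional mean of $Y$ given $|Y|$ is $g(Y)\ge0$, so that $0\le k<z$. In the same way, the conditional mean of $X$ given $|X|$ is nonnegative. As $w$ is even and $\eta\ge0$, the last term in \eqref{eq:domega} is nonnegative. The variable inside the first expectation vanishes when $R=0$. Also, $P(R>0)>0$, and $\phi(x-\mu)\ge\phi(x+\mu)$ for $x>0$. It therefore suffices to prove that
\begin{equation}\label{eq:L}
L(x)\ge0\quad\text{and}\quad L(x)>L(-x)\qquad\text{for all }x>0 .
\end{equation}

The mean of $Y$ conditional on lying in an interval is nondecreasing in each endpoint. Hence
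\[
E\big(Y\,\big|\,|Y-\kappa x|\le\zeta\big)\ge E\big(Y\,\big|\,|Y|\le\zeta\big)
=E\big(g(Y)\,\big|\,|Y|\le\zeta\big)\ge E\big(g(Y)\,\big|\,|Y|\le z\big)=k,
\]
which is the first part of \eqref{eq:L}. For the second part, let
\[
\ell(y)=(y-k)\phi(y-\xi)+(y+k)\phi(y+\xi)
=\{\phi(y-\xi)+\phi(y+\xi)\}\{y-k\tanh(\xi y)\}.
\]
Replacing $y$ by $-y$ in the integral for $L(-x)$, and noting that $\ell$ is odd, we find that
\[
L(x)-L(-x)=\int_{y_1}^{y_2}\ell(y)\,dy,\qquad y_1=|\kappa x-\zeta|,\quad y_2=\kappa x+\zeta>\max(y_1,z).
\]
On $[0,\infty)$ the function $y-k\tanh(\xi y)$ is convex, vanishes at $0$ and is positive for $y>k$. So there is a $y_0\in[0,k]$ such that $\ell\le0$ on $[0,y_0]$ and $\ell>0$ on $(y_0,\infty)$. If $y_1\ge y_0$, the integral is positive. If $y_1<y_0$, then
\[
\int_{y_1}^{y_2}\ell\ \ge\int_0^{y_2}\ell\ >\int_0^z\ell
=E\{(|Y|-k\operatorname{sgn}Y)\,\ind(|Y|\le z)\}
\ge E\{(Y-k)\,\ind(|Y|\le z)\}=0 .
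\]
This proves \eqref{eq:L}.

\smallskip
\noindent\textit{Step 3: monotonicity.}
Let $D^*(\omega)=\max_m D=1-\alpha-M_q(\sin\omega)$. For given $\omega$, choose a maximizer $m\ge0$. It maximizes $D$ over all real $m$, so $\partial D/\partial m=0$ there, and Steps 1 and 2 give $\partial D/\partial\omega>0$. Thus $D^*(\omega')>D^*(\omega)$ for all $\omega'>\omega$ sufficiently close to $\omega$. It follows that, on any interval $[\omega_1,\omega_2]\subset(0,\pi/2)$, the continuous function $D^*$ attains its maximum only at $\omega_2$. Hence $D^*$ is strictly increasing. \hfill$\square$

\subhead{Proof of Theorem 2(b) and (c)}
The limit as $\rho\downarrow0$ was found above. By \eqref{eq:cond},
\begin{equation}\label{eq:shift}
D=\int\Delta(\kappa x,\zeta)\,w(x+\mu)\,\phi(x)\,dx-\Delta(\kappa\mu,z)\,E\{w(X)\}.
\end{equation}
As $\rho\uparrow1$, $\Delta(\kappa x,\zeta)\to\ind(|x|<z)$ for $|x|\ne z$. Since $0\le w\le1$, the first term in \eqref{eq:shift} converges, uniformly in $\mu$, to the continuous function $B(\mu)=\int_{-z}^z w(x+\mu)\phi(x)\,dx$. Both $w(x)$ and $\phi(x)\ind(|x|\le z)$ are positive mixtures of indicators of intervals centred at $0$, and two intervals overlap most when their centres coincide. So $B(\mu)\le B(0)$, and $\limsup_{\rho\uparrow1}\max_\mu D\le B(0)$.

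For the choice $\mu=\sqrt s$ we have $\mu\to0$ and $\kappa\mu\to\infty$, so that $D\to B(0)$. Hence $M_q(\rho)\to1-\alpha-B(0)=\underline{M}_q$. The strict bounds in (b) now follow from Theorems 1(b) and 2(a).

Now fix $\rho$ and let $q\to\infty$. By the central limit theorem, $c=q+(2q)^{1/2}\{\Phi^{-1}(1-\widetilde{\alpha})+o(1)\}$ and $w(x)\to1-\widetilde{\alpha}$ for every $x$. Therefore $M_q(\rho)>\underline{M}_q\to(1-\alpha)\widetilde{\alpha}$. On the other hand, $\int\Delta(\kappa x,\zeta)\phi(x)\,dx=P(|V|\le z)=1-\alpha$. So \eqref{eq:shift} and dominated convergence show that, for each fixed $\mu$,
\[
\limsup_{q\to\infty}M_q(\rho)\le\lim_{q\to\infty}C(\rho,\mu,0)
=(1-\alpha)\,\widetilde{\alpha}+(1-\widetilde{\alpha})\,\Delta(\kappa\mu,z).
\]
Letting $\mu\to\infty$ proves (c). \hfill$\square$

\subhead{Proof of Corollary 1}
The lower bound is immediate. Let $\mu^*\ge0$ attain the minimum in \eqref{eq:min}. If $\mu^*>\sqrt c+\Phi^{-1}(1-\epsilon)$, then $M_q(\rho)\ge1-\alpha-\epsilon$ by \eqref{eq:tail}, and the upper bound follows from Theorem 1(b).

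Otherwise, some grid point has a value of $m=\mu/s$ within $2\sqrt{\epsilon}$ of $m^*=\mu^*/s$. By \eqref{eq:XYQ} and \eqref{eq:TV}, $C(\rho,sm,0)=\int\pi(t)\phi(t-m)\,dt$, where $\pi(t)\in[0,1]$ is the conditional coverage probability given $T=t$, which does not depend on $m$. The second derivative with respect to $m$ is thus at most $\int_{|t|>1}\phi''(t)\,dt=2\phi(1)<1/2$. The first derivative vanishes at $m^*$. By Taylor's theorem, the value at this grid point exceeds $M_q(\rho)$ by at most $(2\sqrt{\epsilon})^2/4=\epsilon$. \hfill$\square$

\subhead{Proof of Corollary 2}
For fixed $\btheta$, the event $\{\varphi\in K\}$ does not depend on $\bdelta$. So, for large $n$, the gradient of $C_n$ on $[-d,d]^q$ is $n^{-1/2}E\{\ind(\varphi\in K)\,\bs{S}_n\}$, which has norm at most $(n^{-1}E\|\bs{S}_n\|^2)^{1/2}$. These functions $C_n$ therefore have a common Lipschitz constant on the cube. They converge pointwise to \eqref{eq:single}, and hence uniformly.

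Choose $d$ so that the cube contains a global minimizer of the limit, which exists by Theorem 1(c). By uniform convergence, the minimum of $C_n$ over the cube tends to $M_q(\rho)$, and every limit point of minimizers is a global minimizer of the limit. By Theorem 1(c), it is a multiple of $\Sigma_{\gamma\theta}\,\bs{a}$. \hfill$\square$

\end{document}
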